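# Almost Sure Convergence Rate of Random-Surfer PageRank Computation in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the Kaczmarz algorithm of You, Tempo and Qiu for PageRank, in which a random surfer decides which page updates next. We ask how fast a single run converges, as opposed to an average over runs. Consider $N$ pages of bounded degree, a constant stepsize $\alpha$ below a fixed threshold, and a doubly stochastic surfer, not necessarily reversible, whose commute time across each link is $O(N)$. We prove that the error decays almost surely with time constant $O(N\kappa^2/\alpha+N\kappa\log^{3/2}N)$, where $1/\kappa$ is the least singular value of the PageRank system. The first term is the classical guarantee for independent sampling. Neither term involves the mixing time or the maximal hitting time. A one-way ring, on which the surfer may also step backwards, attains this order simultaneously in $N$, $\alpha$ and $\kappa\ge2$. For fixed $\alpha$ and $\kappa$, a run on this ring has a time constant of order $N\log^{3/2}N$, although every moment of the error has a time constant of order at least $N^2$.

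**Index Terms**—PageRank, Kaczmarz algorithm, Markovian randomization, Lyapunov exponent, commute time.

## I. Introduction

PageRank solves a sparse linear system, and each page knows one equation of it. You, Tempo and Qiu [1] proposed to let a random surfer travel through the Web and apply a Kaczmarz step at every page visited. No coordinator is needed to select pages. For known network size they proved exponential convergence, both almost surely and in mean square, without estimating how the rates depend on the network.

What does the surfer cost in comparison with independent sampling? Existing analyses of Markovian algorithms answer in terms of mixing or hitting times [4]–[6]. For the mean square error this is unavoidable, because the error at a page is frozen while the surfer stays away. However, a mean can be dominated by rare runs, and a user observes only one run. We therefore ask for the *almost sure* rate.

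The answer depends on a special feature of [1]: the graph on which the surfer moves is also the graph that couples the equations. After a long absence from a region, the surfer typically visits it many times, and these visits are well interleaved among neighboring pages.

We make three contributions, all for networks of bounded degree and constant stepsizes. First, for doubly stochastic surfers with commute time $O(N)$ across links, we bound the almost sure time constant by the guarantee for independent sampling plus a term of order $N\kappa\log^{3/2}N$. Second, we give a finite-time bound in which the maximal commute time enters only through a transient that is independent of the accuracy. Third, we show that both terms of the time constant are needed on a ring.

Section II describes the model and Section III states the results. Sections IV and V prove the upper and lower bounds, and Section VI concludes. Two lemmas on the trajectory of the surfer are proved in the Appendix.

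**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\mathbf 1$ is the all-one vector. The indicator of a node or event is $\mathbf 1_v$ or $\mathbf 1_E$. The positive constants $c,C$ may change from line to line. They depend only on the number $\Delta$ in Assumption 1, and are absolute in statements about the ring.

## II. The Random-Surfer Algorithm

### A. PageRank and the Incremental Algorithm

Consider a directed graph without self-loops on a set $\mathcal V$ of $N\ge3$ pages, where page $j$ has out-degree $D_j\ge1$. Two pages are *neighbors* if one links to the other, and the neighbor graph is assumed connected. Let $W_{ij}=1/D_j$ if $j$ links to $i$, and $W_{ij}=0$ otherwise. For $m\in(0,1)$ and $\beta=1-m$, the PageRank $x^*$ solves
$$Hx^*=\tfrac mN\mathbf 1,\qquad H=I-\beta W.$$
Put $\kappa=\|H^{-1}\|$. The row and column sums of the nonnegative matrix $H^{-1}$ give $1/m\le\kappa\le(N\max_ix_i^*)^{1/2}/m$.

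Let $H_i$ be the $i$-th row of $H$, and let $s(k)$ be the position of the surfer. The algorithm is
$$x(k+1)=x(k)+\alpha H_{s(k)}^T\big(\tfrac mN-H_{s(k)}x(k)\big).\tag{1}$$
For known network size, [1] takes $\alpha=1/N$. We allow larger constant stepsizes. Replacing $m/N$ by $m$ computes $Nx^*$, so the ranking can then be obtained without knowing $N$.

The error $e(k)=x^*-x(k)$ and the residual $z(k)=He(k)$ satisfy
$$e(k+1)=e(k)-\alpha z_{s(k)}(k)H_{s(k)}^T.\tag{2}$$
We write $e(k)=\Phi(k)e(0)$.

### B. The Surfer

The surfer is a Markov chain with transition matrix $P$ and an arbitrary initial page. Let $\mathcal F_k=\sigma(s(0),\dots,s(k))$. Let $Nh(u,v)$ be the expected time to reach $v$ from $u$, with $h(u,u)=0$. Then
$$R(u,v)=h(u,v)+h(v,u)$$
is a metric, and $NR(u,v)$ is the commute time. Its diameter is denoted by $R_{\max}$.

**Assumption 1 (Locality).** The matrix $P$ is irreducible and doubly stochastic. Every page has at most $\Delta$ neighbors, and $R(u,v)\le\Delta$ for all neighbors $u,v$. The stepsize satisfies $0<\alpha\le1/(\Delta+1)$.

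We use the functions $g_{uv}(i)=h(i,v)+h(v,u)-h(i,u)$. Every mean return time equals $N$, so $(I-P)h(\cdot,v)=1/N-\mathbf 1_v$. Together with the triangle inequality for $h$, this gives
$$\begin{gathered}(I-P)g_{uv}=\mathbf 1_u-\mathbf 1_v,\qquad g_{uv}(u)=R(u,v),\\ 0\le g_{uv}(i)\le\min\{R(u,v),R(i,v)\},\\ |g_{uv}-g_{u'v'}|\le R(u,u')+R(v,v').\end{gathered}\tag{3}$$
For $u\ne v$, evaluating the first identity at $u$ and $v$ shows that $1\le R(u,v)\le1/P_{vu}$.

**Remark 1 (Admissible Surfers).** The surfer of [1] has $P=(1-\omega)P^W+\frac\omega N\mathbf 1\mathbf 1^T$, where $P^W_{ij}=\min\{(D_i+1)^{-1},(D_j+1)^{-1}\}$ on links and the remaining mass is on the diagonal. The matrix $P^W$ is doubly stochastic if links are reciprocal, or if all in-degrees and out-degrees are equal. In the second case it need not be reversible. On any other web one can use the Metropolis matrix of the neighbor graph.

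If pages have at most $d$ neighbors, all these surfers are admissible with $\Delta=2d+2$. For $\omega\le1/2$ this follows from $R(u,v)\le1/P_{vu}$, and for $\omega\ge1/2$ from $h\le2$.

Since $\|H_i\|^2<\Delta+1$, each step (2) is invertible and $\|e(k)\|$ is nonincreasing. By the Furstenberg–Kesten theorem [17], the limit
$$-\frac1\tau=\lim_{k\to\infty}\frac1k\log\|\Phi(k)\|$$
exists almost surely and is deterministic. We call $\tau$ the *almost sure time constant*.

## III. Main Results

### A. Convergence Rates

**Theorem 1 (Upper Bound).** Under Assumption 1, algorithm (1) has the following properties.

(a) Its almost sure time constant satisfies
$$\tau\le CN\Big(\frac{\kappa^2}{\alpha}+\kappa\log^{3/2}N\Big).$$

(b) Fix $x(0)$ and $\varepsilon\in(0,1)$. With probability at least $0.9$, we have $\|e(k)\|\le\varepsilon\|e(0)\|$ for all
$$k\ge CN\Big(\frac\kappa\alpha+\log^{3/2}N\Big)\Big(\kappa\log\frac{N\kappa}{\alpha\varepsilon}+R_{\max}\log^{5/2}N\Big).$$

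The *ring* has pages $\mathbb Z/N\mathbb Z$ and links $i\to i+1$. Its surfer moves forwards, moves backwards or stays, each with probability $1/3$. Here $\kappa=1/m$, and Assumption 1 holds with $\Delta=3$ when $\alpha\le1/4$.

**Theorem 2 (Matching Lower Bound).** On the ring, for all $N\ge3$, $0<m\le1/2$ and $0<\alpha\le1/4$,
$$\tau\ge cN\Big(\frac{\kappa^2}{\alpha}+\kappa\log^{3/2}N\Big).$$

**Remark 2 (Comparison with Independent Sampling).** Uniform independent sampling contracts $\mathbb E\|e\|^2$ by the factor $1-\alpha/(N\kappa^2)$ per step, as in [2]. Hence it has $\tau\le2N\kappa^2/\alpha$. Every admissible surfer meets this guarantee up to a constant when $\alpha\le\kappa/\log^{3/2}N$, a range that contains the stepsize $1/N$ of [1]. By Theorem 2, this threshold has the right order.

**Remark 3 (Runs versus Moments).** On the ring, $e_v$ changes only when $v$ or $v+1$ is visited. Choose $v$ with $s(0)\notin\{v,v+1\}$. The probability of avoiding both pages for $k$ steps has exponential rate $\log(\frac13+\frac23\cos\frac\pi{N-1})$. Thus, from $x(0)=0$ and for every $p>0$,
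$$\liminf_{k\to\infty}\tfrac1k\log\mathbb E\|e(k)\|^p\ge-C/N^2.$$
For fixed $m$ and $\alpha$, the almost sure rate therefore exceeds the mean square rate by a factor of order at least $N/\log^{3/2}N$.

### B. Relations to the State of the Art

The exponential rates in [2], [3] use independent sampling. The rates for Markov chain coordinate descent in [4] involve the mixing time. Even [5] proves upper bounds in terms of mixing and hitting times, and a lower bound with the hitting time in the exponent. That lower bound ranges over general finite sums, whereas a row of $H$ involves only neighboring pages.

The closest result we know is Peng's analysis of temporal-difference learning [6], which uses local Poisson equations and an auxiliary particle. There the hitting time is additive, but it still multiplies $\log(1/\varepsilon)$, and the update matrices are nonnegative. In Theorem 1(b) the transient is independent of $\varepsilon$, and the updates may have entries of both signs.

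Our proofs borrow several ideas:

- The counters in Section IV resemble a local synchronizer [16], although algorithm (1) never waits. The exponential weights follow Combes and Thomas [15].
- Lemmas 1 and 3 concern a version of the cat and mouse game of [7] in which the mouse knows the future. In general metrical task systems, such knowledge is worth a factor $O(\log^2N)$ [8], and this can be attained [9].
- The exponent $3/2$ comes from the mechanism behind the $\log^{3/4}$ matching theorem of Leighton and Shor [10]. The lower bound accumulates small gains over many scales, as in [9]–[11].
- Chaining for local times appears in [12]. We also use multiscale flatness in the spirit of [13] and the telescoping of ball volumes from [14].

## IV. Convergence Analysis for General Networks

### A. Words and Rounds

A *word* is a sequence of pages, called letters. The surfer *reads* it by advancing a pointer whenever $s(k)$ equals the current letter. Let $T_t(a)$ be the least $k$ such that $a$ is a subsequence of $s(t),\dots,s(k-1)$, and let $T=T_0$. This time is nondecreasing in $t$, and it cannot decrease when letters are inserted. Moreover, $T_t(ab)=T_{T_t(a)}(b)$.

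Write $a^{[n]}$ for $a$ with every letter repeated $n$ times. A *walk* is a word whose consecutive letters are equal or are neighbors. For a positive integer $\lambda$, define the end of the $L$-th *round* by
$$\Theta_L=\max\{T(w^{[\lambda]}):w\text{ is a walk with }L\text{ letters}\}.$$
Fix a page $o$. The next lemma, proved in the Appendix, says that rounds last about as long as $\lambda$ returns to $o$.

**Lemma 1 (Duration of Rounds).** Under Assumption 1, there are integers $C_1,C_2$, depending only on $\Delta$, with the following property. If $\lambda\ge C_1\log^{3/2}N$ and $L\ge C_1R_{\max}\log^{5/2}N$ is even, then
$$\mathbb P\{\Theta_L>T(o^{[C_2\lambda L]})\}\le\exp\Big(-\frac{cL}{R_{\max}\sqrt{\log N}}\Big).$$

### B. Contraction over Rounds

**Lemma 2 (Contraction).** Under Assumption 1, if $\lambda\ge\kappa/\alpha$, then for all $L\ge1$,
$$\mathbb E\|e(\Theta_L)\|^2\le C\kappa^2N^2\alpha^{-1}\exp(-cL/\kappa)\,\|e(0)\|^2.$$

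*Proof. Step 1: Weights.* Give each page a counter $n_v$, initially zero. A visit to $v$ increases $n_v$ by one if $n_v<n_u+\lambda$ for all neighbors $u$. Neighboring counters then differ by at most $\lambda$.

Once $w^{[\lambda]}$ has been read for all $L$-letter walks $w$ ending at $v$, we have $n_v\ge\lambda L$. This follows by induction: when $v$ and its neighbors have reached $\lambda(L-1)$, another $\lambda$ visits bring $n_v$ to at least $\lambda L$.

Let $\delta=\epsilon/\kappa$, where $\epsilon>0$ is a small constant, and put
$$\psi_v=\exp(\delta\min\{n_v/\lambda,L\}),\qquad X_v=\psi_ve_v^2,\qquad Y_v=\psi_vz_v^2,\qquad V=\sum_vX_v.$$
Their values at time $k$, before the visit $s(k)$, are $\mathcal F_{k-1}$-measurable. Also,
$$V(\Theta_L)=\exp(\delta L)\|e(\Theta_L)\|^2.\tag{4}$$

Let $D=\operatorname{diag}(\psi_v^{1/2})$. The matrix $DHD^{-1}-H$ has at most $\Delta$ nonzero entries in each row and column, each of modulus at most $\delta$. Its norm is therefore at most $\Delta\delta\le1/(2\kappa)$. Consequently, at all times,
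$$\sum_vX_v\le4\kappa^2\sum_vY_v.\tag{5}$$

The infinite sums below converge. Indeed, the weights are bounded, and from every page the surfer has positive probability of following a fixed path through all pages. The product of the updates along that path has norm less than one, since a vector whose norm is preserved is annihilated by every row of $H$. Thus $\mathbb E\|e(k)\|^2$ decays geometrically.

*Step 2: Changing the page of observation.* For $Z=X_v$ or $Z=Y_v$, define
$$\langle Z\rangle_i=\mathbb E\sum_{k\ge0}Z(k)\mathbf 1_i(s(k)).$$
By (3) and summation by parts,
$$\langle Z\rangle_i-\langle Z\rangle_v=Z(0)g_{iv}(s(0))+\mathbb E\sum_k\big(Z(k+1)-Z(k)\big)Pg_{iv}(s(k)).\tag{6}$$
The first term is at most $\Delta NZ(0)$. The process $Z$ changes only when $s=s(k)$ is within two links of $v$. At such times $0\le Pg_{iv}(s)\le2\Delta+1$ by (3), and (2) gives
$$|Z(k+1)-Z(k)|\le C\big(\sqrt{Z(k)Y_s(k)}+Y_s(k)+\delta Z(k)\big).$$

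Put $E_0=\|e(0)\|^2$ and
$$\mathsf A=\sum_v\max_i\langle X_v\rangle_i,\qquad \mathsf B=\sum_v\max_i\langle Y_v\rangle_i,\qquad \mathsf D=\sum_v\langle Y_v\rangle_v.$$
Sum (6) over $v$ and apply the Cauchy–Schwarz inequality. For $X_v$, use (6) twice to compare $i$ with $o$, and then use (5). This yields
$$\begin{aligned}\mathsf B&\le C\big(NE_0+\sqrt{\mathsf{BD}}+\mathsf D+\delta\mathsf B\big),\\ \mathsf A&\le4\kappa^2\mathsf B+C\big(NE_0+\sqrt{\mathsf{AD}}+\mathsf D+\delta\mathsf A\big).\end{aligned}$$
For small $\epsilon$, it follows that
$$\mathsf A\le C\kappa^2(\mathsf D+NE_0).\tag{7}$$

*Step 3: Energy balance.* An update at $s$ lowers $\|e\|^2$ by at least $\alpha z_s^2$. It affects only $s$ and its neighbors, whose weights differ from $\psi_s$ by at most $2\delta\psi_s$. Including the increase of $\psi_s$, we obtain
$$V(k+1)-V(k)\le-\alpha Y_s+C\alpha\delta\sum_v\big(\sqrt{X_vY_s}+Y_s\big)+C\frac\delta\lambda(X_s+Y_s),$$
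where $v$ runs over $s$ and its neighbors. Sum over $k$ and take expectations. Since $\delta=\epsilon/\kappa$ and $\delta/\lambda\le\epsilon\alpha/\kappa^2$, (7) gives
$$\alpha\mathsf D\le E_0+C\epsilon\alpha(\mathsf D+NE_0).$$
For small $\epsilon$, this implies $\mathsf D\le(2/\alpha+N)E_0$. Finally, $\mathbb EV(\Theta_L)\le\mathbb E\sum_kV(k)\le N\mathsf A$. The lemma follows from (4) and (7). ∎

*Proof of Theorem 1.* Take $\lambda=\lceil\max\{\kappa/\alpha,C_1\log^{3/2}N\}\rceil$.

(a) Almost surely $T(o^{[n]})/n\to N$. By Lemmas 1 and 2, Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\Theta_L\le CN\lambda L\quad\text{and}\quad\|e(\Theta_L)\|\le\exp(-cL/\kappa)$$
for all large even $L$. Apply this with $e(0)$ equal to each basis vector. Since the error is nonincreasing, $\tau\le CN\lambda\kappa$.

(b) Let $L$ be an even integer that is a sufficiently large constant multiple, up to rounding, of $\kappa\log\frac{N\kappa}{\alpha\varepsilon}+R_{\max}\log^{5/2}N$. We have $\mathbb ET(o^{[n]})\le N(R_{\max}+n)$. By the two lemmas and Markov's inequality, with probability at least $0.9$ both $\Theta_L\le CN\lambda L$ and $\|e(\Theta_L)\|\le\varepsilon\|e(0)\|$ hold. ∎

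## V. The Lower Bound on the Ring

For an infinite word $w$, let $n_w(k)$ be the number of its letters read before time $k$. The following lemma is proved in the Appendix.

**Lemma 3 (A Slowly Read Walk).** On the ring with $N$ sufficiently large, there is almost surely an infinite walk $w$, depending on the surfer's trajectory, such that
$$\limsup_{k\to\infty}\frac{n_w(k)}k\le\frac C{N\log^{3/2}N}.$$

*Proof of Theorem 2.* Start from $x(0)=0$, so that $z(0)=\frac mN\mathbf 1$. An update at $i$ adds $\alpha\beta z_i$ to each of $z_{i-1}$ and $z_{i+1}$, and multiplies $z_i$ by $1-\alpha(1+\beta^2)$. Hence $z(k)\ge0$.

These three coefficients sum to $1-\alpha m^2$. Normalize them, and use them as the step distribution of a random walk $w'$ that starts uniformly and is independent of the surfer. Then
$$\sum_iz_i(k)=m\,\mathbb E_{w'}(1-\alpha m^2)^{n_{w'}(k)}.$$
The times between successive readings of $w'$ are i.i.d. Their mean is at least $N$, because a return takes mean time $N$ and reaching a specified neighbor takes mean time $3(N-1)/2$. Jensen's inequality and the elementary renewal theorem give
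$$\liminf_k\tfrac1k\mathbb E\log\|z(k)\|\ge\tfrac1N\log(1-\alpha m^2).$$
The sequence $k^{-1}\log\|\Phi(k)\|$ is bounded, so it also converges in mean. Therefore $\tau\ge N\kappa^2/(2\alpha)$. This proves the theorem for bounded $N$.

For the second term, let $\xi=(HH^T)^{-1}z$, so that $\xi(0)=\mathbf 1/(mN)$. By (2), an update at $i$ changes only the coordinate $\xi_i$. The matrices $H$ and $H^T$ commute and have nonnegative inverses. Thus $H\xi\ge0$ and $H^T\xi\ge0$, which means that
$$\xi_i\ge\beta\xi_{i\pm1}\quad\text{at all times}.\tag{8}$$

Follow the value of $\xi$ at the current letter of the walk $w$ in Lemma 3. It is unchanged until that letter is read. If the next letter is a neighbor, (8) shows that at least a fraction $\beta$ of the value remains. If it is the same page, applying (8) before and after the update gives the fraction $\beta^2$. Hence
$$\|\xi(k)\|\ge\beta^{2n_w(k)}/(mN).$$
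Since $\log(1/\beta)\le2m$, Lemma 3 gives $\tau\ge cN\kappa\log^{3/2}N$. ∎

## VI. Conclusion

Under Assumption 1 with fixed $\Delta\ge3$, and for $\kappa\ge2$, the worst-case almost sure time constant of the random-surfer Kaczmarz algorithm has order $N\kappa^2/\alpha+N\kappa\log^{3/2}N$. Slow global exploration can delay the start of convergence and slow the decay of moments, but its effect on the rate of a run is at most logarithmic.

We have not treated unbounded degrees or the frequency-based stepsizes of [1]. Our lower bound uses one-way links to keep the residual nonnegative, and we do not know whether the logarithmic term is needed when all links are reciprocal.

## Appendix

The iterates play no role here, so $x,y,z$ denote pages. Distances and closed balls $\mathcal B(x,r)$ refer to $R$. When necessary, a finite word is extended by repeating its last letter.

### A. Comparison of Two Words

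**Lemma 4 (Two Readers).** Read words $a$ and $b$ between almost surely finite stopping times $\sigma\le\sigma'$. Let $n_a,n_b$ be the numbers of letters read in $[\sigma,\sigma')$, and let $V$ be the total distance moved by the two current letters. Let $Q$ be the sum of the distances between the current letters, over the times at which a letter of $a$ is read. For $\theta>0$,
$$\mathbb E\big[e^{\theta(n_a-n_b-V)-\theta^2Q}\,\big|\,\mathcal F_\sigma\big]\le1+\theta R(a_1,b_1).$$

*Proof.* Let $u_k,v_k$ be the current letters, which are known one step in advance. Put $f_k=1+\theta g_{u_kv_k}\ge1$. By (3),
$$\begin{aligned}Pf_k&\le f_k\exp\big(\theta\mathbf 1_{v_k}-(\theta-\theta^2R(u_k,v_k))\mathbf 1_{u_k}\big),\\ f_{k+1}&\le f_k\exp\big(\theta R(u_k,u_{k+1})+\theta R(v_k,v_{k+1})\big).\end{aligned}$$
Thus $f_k(s(k))$ times the exponential in the statement, accumulated up to time $k$, is a nonnegative supermartingale. Apply optional stopping. ∎

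We next define a *race*. Let $B$ be even, let $a$ have $2p$ letters, and let $b$ have $p$ letters. Both $a^{[B/2]}$ and $b^{[B]}$ consist of $p$ *pieces* of $B$ letters. Let $\rho_i$ be the diameter of the set of letters in pieces $i-1,i,i+1$ of both words.

The race starts at time zero with $i=1$. In a *stage*, both words are read afresh from the beginning of piece $i$. The stage ends when $a^{[B/2]}$ is finished or $|n_a-n_b|=B$. Put $i'=i+\lfloor n_a/B\rfloor$. Unless $a^{[B/2]}$ is finished, a new stage starts with index $i'$.

Let $K$ be the number of stages. For each stage, insert $b_{i'}b_{i'+1}$ in front of position $i'\le p+1$ of $b$, and call the result $\tilde b$. During a stage, pieces $i,\dots,i'-1$ of the first word are completed. The word $(b_i\cdots b_{i'+1})^{[B]}$ is not completed before the stage ends. By monotonicity,
$$T(a^{[B/2]})\le T(\tilde b^{[B]}).\tag{9}$$

**Lemma 5 (Number of Stages).** If $\theta B\ge4$ and $\theta\max_i\rho_i\le1/16$, then for $t\ge0$,
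$$\mathbb P\Big\{K>1+4\theta\sum_{i=1}^p\rho_i+\frac{2t}{\theta B}\Big\}\le e^{-t}.$$

*Proof.* During a stage the pointers lie in equal or adjacent pieces. With the words in either order, Lemma 4 has $Q\le B\sum_{l=i}^{i'+1}\rho_l$ and $V\le3\sum_{l=i}^{i'+1}\rho_l$. Hence
$$\theta V+\theta^2Q\le\frac{\theta B}4+2\theta^2B\sum_{l=i}^{i'-1}\rho_l.$$
Let $E$ be the event that the stage is not the last. On $E$, one word leads by $B$. Adding the two versions of Lemma 4 gives
$$\mathbb E\Big[\mathbf 1_E\exp\Big(\frac{\theta B}2-2\theta^2B\sum_{l=i}^{i'-1}\rho_l\Big)\Big|\mathcal F_\sigma\Big]\le\frac{17}8e^{-\theta B/4}\le1.$$
The index ranges of successive stages are disjoint. Thus $\mathbb P\{K>n\}\le\exp(-n\theta B/2+2\theta^2B\sum_{l\le p}\rho_l)$ for every integer $n\ge0$. ∎

### B. Approximation in the Commute-Time Metric

The next lemma provides a substitute for uniqueness of geodesics. It does not require reversibility.

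**Lemma 6 (Aligned Pages).** Suppose that $R(u,z)+R(z,v)\le R(u,v)+2\eta$ for both $z=x$ and $z=y$. If $\Lambda=|R(x,v)-R(y,v)|>6\eta$, then $R(x,y)\le\Lambda+10\eta$.

*Proof.* Put $D(x,y,z)=h(x,y)+h(y,z)-h(x,z)\ge0$. The hypothesis says that $D(u,z,v)+D(v,z,u)\le2\eta$ for $z=x,y$.

Start the surfer at $u$, and let $Y$ be the first of $x,y,v$ visited. One of $x,y$ equals $Y$ with probability at most $1/2$. Suppose it is $y$. The function $F=D(\cdot,y,v)=g_{vy}$ is nonnegative, harmonic outside $\{y,v\}$, and maximal at $v$. Hence $2\eta\ge F(u)=\mathbb EF(Y)\ge F(x)/2$. Allowing for both cases, and also exchanging $u$ and $v$, we obtain
$$\min\{D(x,y,z),D(y,x,z)\}\le4\eta\qquad(z=u,v).\tag{10}$$

Now label the pages so that $\Lambda=R(x,v)-R(y,v)$. Expanding the definitions gives
$$D(x,y,u)-D(x,y,v)=D(y,x,v)-D(y,x,u)=\Lambda',$$
where $\Lambda'=\Lambda-D(v,x,u)+D(v,y,u)$. We have $4\eta<\Lambda'\le\Lambda+2\eta$. So (10) forces $D(x,y,v)\le4\eta$ and $D(y,x,u)\le4\eta$. Therefore
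$$R(x,y)=D(x,y,v)+D(y,x,v)\le8\eta+\Lambda'.\qquad∎$$

Let $M=2^\mu\ge2$ be the least power of two with $M^2\ge\lceil\log_2N\rceil$. An *$r$-chain* is a word $\gamma=\gamma_1\cdots\gamma_p$ whose consecutive letters are at distance at most $r$. Extend it to $\mathbb Z$ by repeating its end letters. Define
$$E_l=\sum_{i\in\mathbb Z}\frac{R(\gamma_i,\gamma_{i+2^l})^2}{4^lr^2},\qquad \phi_r(x)=\sum_{q\ge1}2^{-q}\log\frac{|\mathcal B(x,8^{q+3}r)|}{|\mathcal B(x,r)|}.$$
The triangle inequality gives $p\ge E_0\ge E_1\ge\cdots$. Telescoping gives $\sum_{l\ge0}\phi_{2^lr}(x)\le15\log N\le15M^2$. Put
$$\Psi_r(\gamma)=p+\sum_{l\ge0}2^{-|l-\mu|/2}E_l+\frac1{M^2}\sum_{i=1}^p\sum_{l\ge0}\phi_{2^lr}(\gamma_i).$$
Define $\Psi_r'$ by replacing $E_l$ with $E_{l+1}$ and $\phi_{2^lr}$ with $\phi_{2^{l+1}r}$. Then $p\le\Psi_r'\le\Psi_r\le Cp$. We need two properties.

- **(P1)** Repeating one letter raises $\Psi_r'$ by at most $C$. Indeed, each $E_l$ gains one term of size at most one, and at most $2^l$ other terms change by at most $2^{1-l}$.
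- **(P2)** If $p$ is even, the odd or the even subsequence $\gamma'$ satisfies $2\Psi_{2r}(\gamma')\le\Psi_r'(\gamma)+C$. Indeed, the sums $E_l$ of the two subsequences of the extended chain add up to $E_{l+1}$. Correcting an end extension changes at most $2^l$ terms by at most $2^{-l}$.

**Lemma 7 (Coding).** For every $r>0$, there are nonnegative weights $\pi_r$ on finite words, of total mass at most one, with the following property. Let $\gamma$ be an $r$-chain of length $p\ge M^5$, and put
$$Z=p/M^2+\Psi_r(\gamma)-\Psi_r'(\gamma).$$
Then some word $b$ of length $p$ satisfies
$$\max_iR(b_i,\gamma_i)\le CM^2r,\qquad\sum_iR(b_i,\gamma_i)\le CM^2rZ,\qquad-\log\pi_r(b)\le CMZ.$$
If $r\ge R_{\max}$, one can take $b=o^{[p]}$.

*Proof.* Give the length $p\ge M^5$ total weight $e^{-p/M}$. These weights sum to less than one. If $r\ge R_{\max}$, put the whole weight on $o^{[p]}$. Otherwise proceed as follows.

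*Step 1: Interpolation.* For $t\in[0,1]$, define the *excess* of $x$ relative to $(u,v,t)$ as
$$\max\{R(u,x)-tR(u,v),\ R(x,v)-(1-t)R(u,v)\}.$$
Let $\operatorname{lin}(u,v,t)$ be a fixed minimizer. For an integer interval $I=[i,i']$, put $|I|=i'-i$ and $t_n=(n-i)/|I|$. Let $\eta(I)\le|I|r$ be the largest excess of $\gamma_n$ relative to $(\gamma_i,\gamma_{i'},t_n)$, over $n\in I$.

If $u,v$ are within $2r$ of $\gamma_i,\gamma_{i'}$ respectively, we claim that
$$R\big(\gamma_n,\operatorname{lin}(u,v,t_n)\big)\le40(\eta(I)+6r).\tag{11}$$
Put $\eta=\eta(I)+6r$ and $z=\operatorname{lin}(u,v,t_n)$. With the endpoints $u,v$, all letters in $I$ and the page $z$ have excess at most $\eta$. They therefore satisfy the hypothesis of Lemma 6, and $|R(z,v)-R(\gamma_n,v)|\le2\eta$.

Suppose some letter $y$ in $I$ has $|R(y,v)-R(\gamma_n,v)|>8\eta$. Since steps are at most $r$, we can choose $y$ with this difference at most $9\eta$. Lemma 6 then gives $R(\gamma_n,y)\le19\eta$ and $R(z,y)\le21\eta$. If there is no such letter, the right endpoint shows that $R(\gamma_n,v)\le9\eta$ and $R(z,v)\le11\eta$. This proves (11).

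*Step 2: Flatness.* Let $d(I)$ be the excess of the midpoint of $I$. Let $R_0,R_1,R_2$ be the distances between the end letters of $I$ and of its two halves. Then
$$2d(I)^2\le(R_1-R_2)^2+(R_1+R_2-R_0)^2\le2R_1^2+2R_2^2-R_0^2.$$
Hence $\sum_id([i,i+2^l])^2\le4^lr^2(E_{l-1}-E_l)$.

The triangle inequality gives $\eta(I)\le2d(I)+\max\{\eta(I_1),\eta(I_2)\}$ for the halves $I_1,I_2$, and $\eta$ vanishes on unit intervals. For $|I|=2^n$, iteration and the Cauchy–Schwarz inequality yield
$$\eta(I)^2\le C\sum_{l=1}^n2^{(n-l)/2}\sum_{I'}d(I')^2,$$
where $I'$ runs over the dyadic subintervals of length $2^l$.

Shift the dyadic grid uniformly modulo $M^3$. An interval of length $2^l\le M^3$ belongs to the grid with probability $2^{-l}$. Thus, summing over grid intervals with $2^n\le M^3$,
$$\mathbb E_{\rm shift}\sum_{|I|=2^n}|I|\,\eta(I)^2\le C4^nr^2\sum_{l=1}^n2^{-(n-l)/2}(E_{l-1}-E_l).\tag{12}$$

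*Step 3: The word.* Scan the pages in decreasing order of $|\mathcal B(\cdot,r)|$. Keep a page if its ball is disjoint from those already kept. Every $x$ then has a kept page $\hat x$ with $R(x,\hat x)\le2r$ and $|\mathcal B(\hat x,r)|\ge|\mathcal B(x,r)|$.

Start with the half-open grid intervals of length $M^3$ that meet $[1,p]$. Bisect an interval of length $2^qM$ if $q\ge1$ and $\eta(I)\le8^qr$, and continue recursively. On each final interval $[i,i')$, put $b_n=\operatorname{lin}(\hat\gamma_i,\hat\gamma_{i'},t_n)$.

A final interval with $q\ge1$ has $8^qr<\eta(I)\le2^qMr$. So every final interval has $\eta(I)\le M^2r$, and (11) gives the first assertion. A final interval contributes at most $C|I|(r+8^{-q}\eta(I)^2/r)$ to the total error. Multiply (12) by $8^{-q}$, with $n=\mu+q$, and sum over $q$. The mean total error is at most
$$Cr\Big(p+M^2\sum_l2^{-|l-\mu|/2}(E_l-E_{l+1})\Big)\le CM^2rZ.$$

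*Step 4: The weights.* Distribute the weight $e^{-p/M}$ according to the following random construction, which does not refer to $\gamma$. Choose the shift and the endpoint labels of the initial intervals uniformly. Decide each possible bisection by a fair coin.

When an interval of length $2^qM$ with labels $u,v$ is bisected, label its midpoint by a kept page $y$ within $71\cdot8^qr$ of $\operatorname{lin}(u,v,1/2)$. Choose $y$ with probability proportional to $|\mathcal B(y,r)|$. Finally, interpolate as in Step 3.

Consider a bisection in Step 3 with midpoint letter $x$. By (11), $x$ is within $70\cdot8^qr$ of the interpolated midpoint, so $\hat x$ is a candidate. The balls of all candidates are disjoint and lie in $\mathcal B(x,8^{q+3}r)$. Thus $\hat x$ is selected with probability at least $|\mathcal B(x,r)|/|\mathcal B(x,8^{q+3}r)|$.

The length, shift, initial labels and coins contribute at most $Cp/M$ to $-\log\pi_r(b)$. A given integer is the midpoint of a grid interval of length $2^qM$ for a fraction $2^{-q}/M$ of the shifts. The midpoints therefore contribute, on average, at most
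$$\frac1M\Big(\sum_{i=1}^p\phi_r(\gamma_i)+CM^5\Big)\le CMZ.$$
By Markov's inequality, one shift satisfies both remaining assertions. ∎

### C. Proof of Lemma 1

Let $r_j=2^j\Delta$ and $B_j=2^j\lambda$. Let $J\ge1$ be least with $r_J\ge R_{\max}$. Then $J\le M^2$ and $2^J\le2R_{\max}$. For a small constant $\epsilon$ chosen below, take $C_1$ so large that
$$\lambda\ge\Delta M^3/\epsilon^2,\qquad L\ge2^JM^5/\epsilon.$$

Given a walk $w$ with $L$ letters, set $a^0=\tilde\gamma^0=w$. For $j=1,\dots,J$, perform these steps.

1. Obtain the $r_j$-chain $\gamma^j$ from $\tilde\gamma^{j-1}$ by (P2). Its length is $p_j\ge L/2^j$.
2. Obtain $b^j$ and $Z_j$ from Lemma 7.
3. Race $a^{j-1}$ against $b^j$ with $B=B_j$. Let $K_j$ be the number of stages, and let $a^j=\tilde b^j$.
4. Form $\tilde\gamma^j$ by inserting $\gamma_i^j\gamma_i^j$ wherever $b_i^jb_{i+1}^j$ was inserted. If the length is odd, repeat the last letter of both $a^j$ and $\tilde\gamma^j$.

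By (9), $T(w^{[\lambda]})\le T((a^J)^{[B_J]})$, and $a^J$ contains only the letter $o$. It remains to bound its length for all $w$ simultaneously.

Put $Z_0=L$ and $K_0=0$. The distances between corresponding letters of $a^j$ and $\tilde\gamma^j$ are at most $CM^2r_j$, and their sum is at most $CM^2r_j(Z_j+K_j)$. Hence the race at level $j$ has
$$\max_i\rho_i\le CM^2r_j,\qquad\sum_i\rho_i\le CM^2r_j(Z_j+Z_{j-1}+K_{j-1}).\tag{13}$$

Define weights $\tilde\pi_j$ by drawing $b$ from $\pi_{r_j}$ and independently making $n$ pair insertions at each position with probability $(1-1/M)M^{-n}$, followed by the parity correction. Let $\tilde\pi_0$ be uniform on the at most $N(\Delta+1)^L$ walks. Then
$$-\log\tilde\pi_j(a^j)\le CM(Z_j+K_j).\tag{14}$$

Set $\theta_j=\epsilon/(M^2r_j)$, so that $\theta_jB_j\ge M/\epsilon$. Apply Lemma 5 to every fixed pair $(a,b)$ of positive weight that satisfies its hypothesis, with
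$$t=\frac{2L}{2^JM}-\log\tilde\pi_{j-1}(a)-\log\pi_{r_j}(b).$$
The total failure probability is at most $Je^{-2L/(2^JM)}\le e^{-L/(2^JM)}$, as required.

For small $\epsilon$, (13) shows that every pair arising in the construction satisfies the hypothesis. Also $1\le\epsilon Z_j$ and $L/(2^JM)\le MZ_j$. Outside the failure event, (13) and (14) therefore give, for all $w$ and $j$,
$$K_j\le C\epsilon(Z_j+Z_{j-1}+K_{j-1}),$$
with $C$ independent of $\epsilon$. For small $\epsilon$ and $n\le J$, it follows that
$$\sum_{j=1}^n2^jK_j\le C\epsilon\Big(L+\sum_{j=1}^n2^jZ_j\Big).\tag{15}$$

Define $\gamma^{J+1}$ by (P2) as well, and write $\Psi_j=\Psi_{r_j}(\gamma^j)$. By (P1), (P2) and the definition of $Z_j$,
$$2\Psi_{j+1}\le(1+M^{-2})\Psi_j-Z_j+CK_j.$$
Multiply by $2^j$ and sum. By (15), for small $\epsilon$,
$$2^{n+1}\Psi_{n+1}\le CL+M^{-2}\sum_{j=1}^n2^j\Psi_j.$$
Since $J\le M^2$, Gronwall's inequality gives $2^{J+1}\Psi_{J+1}\le CL$. The word $a^J$ has at most $2\Psi_{J+1}$ letters. Hence $(a^J)^{[B_J]}$ has at most $C\lambda L$ letters. ∎

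### D. Proof of Lemma 3

The *ramp* with slopes $n_1,\dots,n_\ell$ is the following walk: for $x=1,\dots,\ell$, write $x$ and then $n_x$ copies of the pair $(x-1,x)$. Translates are also called ramps. A ramp is *straight* if its slopes are equal.

**Lemma 8 (Bending a Ramp).** There are $c_0,p_0\in(0,1)$ such that the following holds for large $N$. Let $\ell\le\sqrt N$ be even, and let the integers $n,d,g$ satisfy $2\le2d<n\le\log^2N$ and $0\le g\le c_0\sqrt d$. Consider the ramp with slope $n+d$ on its first half and $n-d-g$ on its second half. With probability at least $p_0$, it is finished no earlier than the straight ramp of slope $n$.

*Proof.* First let the surfer move on $\mathbb Z$. Start at its first visit to $1$, and count this visit as an arrival from the left. Let $\zeta_{x,k}$ be the number of steps from $x$ to $x+1$ between the $k$-th and $(k+1)$-th arrivals at $x$ from the left. The successive left and right departures at different sites are independent fair choices. So the $\zeta_{x,k}$ are independent geometric variables of mean one and variance two [18].

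A ramp finishes site $x$ at arrival number $U_x$, where
$$U_1=n_1+1,\qquad U_{x+1}=\sum_{k<U_x}\zeta_{x,k}+n_{x+1}+1.$$
Let $G_x$ and $d_x$ be the differences, bent minus straight, of $U_x$ and $n_x$. Stop at $\ell$ or at the first $x$ with $G_x<0$. Up to this point $G_x-\sum_{y\le x}d_y$ is a martingale, whose next increment is a sum of $G_x$ fresh centered variables. Let $Y$ be its stopped value.

Before stopping, $G_x$ is dominated by the critical branching process with immigration $d$. That process has second moment at most $2d^2\ell^2$. No stopping occurs in the first half, where $\mathbb EG_x=dx$. Orthogonality of increments and Burkholder's inequality give
$$\mathbb EY=0,\qquad\mathbb EY^2\ge d\ell^2/4,\qquad\mathbb EY^4\le Cd^2\ell^4.$$
By Hölder's inequality, $\mathbb EY^+=\mathbb E|Y|/2\ge c\sqrt d\,\ell$. The Paley–Zygmund inequality now gives $\mathbb P\{Y\ge c_0\sqrt d\,\ell\}\ge2p_0$ for suitable constants. If some $G_x$ is negative, then $Y<g\ell/2$. So $G_\ell\ge0$ with probability at least $2p_0$.

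The two words have $O(n\ell)$ letters. For each letter after the first, the probability of moving $N/4$ sites away before reading it is $O(1/N)$. The readings on the ring and on $\mathbb Z$ therefore agree except with probability $O(n\ell/N)\le p_0$. ∎

Define the *cost* of a ramp, read from a given time, as the least length of a walk that has the same end letters and is finished no earlier. The cost is known when the ramp is finished. For ramps read consecutively, the minimizing walks can be concatenated, with connecting letters if needed. The resulting walk is finished no earlier than the last ramp.

Choose constants in the following order. First take $\delta>0$ small, and put $d=\lceil\delta n^{2/3}\rceil$ and $g=\lfloor c_0\sqrt d\rfloor$. There are $c_1,n_0>0$ such that, for $n\ge n_0$, we have $2d<n$ and
$$\tfrac12\big((n+d)^2+(n-d-g)^2\big)\le n^2-ng+3d^2\le n^2-c_1n^{4/3}.\tag{16}$$
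Put $S=16c_1$, and fix an even integer $K\ge(128/p_0)^2$. Next take $A\ge n_0$ large, and finally $\epsilon\in(0,1)$ small. Set
$$\ell_j=K^j,\qquad b_j=(1+\epsilon j)^3,\qquad f_j(n)=n_0^2+\frac{n^2-n_0^2}{b_j}.$$
Note that $b_{j+1}\le8b_j$. Let $\mathcal C_j(n)\le n$ be the cost of the straight ramp with $\ell_j$ sites and slope $n$, divided by $3\ell_j$.

**Claim.** Let $N$ be large, $\ell_j\le\sqrt N$ and $1\le n\le2A\sqrt{b_j}$. From every initial page, there is a random variable $X$ with
$$\mathcal C_j(n)\le f_j(n)+X,\qquad\mathbb EX=0,\qquad\|X\|_{L^2}\le Sn^{4/3}/b_j.\tag{17}$$

By conditioning, we may take $X$ measurable at the finishing time of the ramp. The variables belonging to consecutively read ramps are then orthogonal, by the strong Markov property. For $j=0$, take $X=0$. Assume the claim at level $j$, and consider level $j+1$.

*Case 1: $n<n_0$.* Divide the ramp into $K$ equal parts. This gives $\mathcal C_{j+1}(n)\le f_j(n)+\bar X$, where $\bar X$ is centered and
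$$\|\bar X\|_{L^2}\le\frac{Sn^{4/3}}{b_j\sqrt K}\le\frac{Sn^{4/3}}{b_{j+1}}.$$
Since $f_j(n)\le f_{j+1}(n)$, (17) follows.

*Case 2: $n_0\le n\le A\sqrt{b_j}$.* Divide both the straight ramp and the bent ramp of Lemma 8 into $K$ parts. Let $\bar X,\bar X'$ be the respective averages of the variables in (17). Let $E$ be the event in Lemma 8, and put $\Gamma=c_1n^{4/3}/b_j$. Use the bent ramp on $E$ and the straight ramp otherwise. By (16),
$$\mathcal C_{j+1}(n)\le f_j(n)+Y,\qquad Y=-\Gamma\mathbf 1_E+|\bar X|+|\bar X'|.$$
The $L^2$ norms of $\bar X$ and $\bar X'$ sum to at most $64\Gamma/\sqrt K\le p_0\Gamma/2$. Hence $\mathbb EY\le-p_0\Gamma/2$ and $\|Y-\mathbb EY\|_{L^2}\le2\Gamma\le Sn^{4/3}/b_{j+1}$. For small $\epsilon$,
$$f_j(n)-f_{j+1}(n)\le\frac{3\epsilon n^2}{b_j^{4/3}}\le\frac{3\epsilon A^{2/3}n^{4/3}}{b_j}\le\frac{p_0\Gamma}2.$$
Thus (17) holds with $X=Y-\mathbb EY$.

*Case 3: $A\sqrt{b_j}<n\le2A\sqrt{b_{j+1}}$.* Put $\ell=\ell_{j+1}$, $n'=\lceil n/125\rceil$ and $\nu=3750$. For large $A$, we have $n'\le n/120\le A\sqrt{b_j}$, so the previous cases apply to $n'$.

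Let $a$ consist of $\nu$ copies of $(1\,2\cdots\ell)^{[n']}$. It has at least $30n\ell$ letters and moves a distance of at most $6\nu\ell$. The ramp of slope $n$ has at most $3n\ell$ letters and moves at most $9n\ell$. Let $F$ be the event that $a$ is finished first. In Lemma 4 with $\theta=1/(6\ell)$, we have $\theta Q\le n_a/2$. Therefore $\mathbb P(F)\le2e^{\nu-n/2}$.

The word $a$ is a subsequence of $\nu$ copies of the ramp of slope $n'$. Outside $F$, we may use these copies, joined by at most $\ell$ letters each. Thus
$$\mathcal C_{j+1}(n)\le\nu\big(f_{j+1}(n')+1\big)+\sum_{i=1}^\nu X_i+n\mathbf 1_F.$$
Since $n>A$ and $n^2/b_{j+1}\ge A^2/8$, for large $A$ the mean of the right side is at most
$$\nu(n_0^2+1)+0.27\,n^2/b_{j+1}+1\le n^2/b_{j+1}\le f_{j+1}(n).$$
Its standard deviation is at most $0.11\,Sn^{4/3}/b_{j+1}+n\sqrt{\mathbb P(F)}$. For large $A$ we have $b_{j+1}\le n^2$, and this is at most $Sn^{4/3}/b_{j+1}$. The claim is proved.

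Finally, take the largest $j$ with $\ell_j\le\sqrt N$, and let $n=\lfloor\sqrt{b_j}\rfloor\ge c\log^{3/2}N$. Read straight ramps with these parameters consecutively around the ring. From the second ramp onward, the pairs formed by cost and duration are i.i.d. The mean cost is at most $3(n_0^2+1)\ell_j$ by (17). The mean duration is at least $n\ell_jN$, because each pair $(x-1,x)$ requires a commute. Concatenate the minimizing walks into $w$. The strong law of large numbers gives $\limsup_k n_w(k)/k\le C/(nN)$. ∎
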